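# Ranking Treatment Saturations Adaptively: Sharp Regret Exponents for Menus of Even Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Owusu and Shin (2026) bound the regret of ranking $K$ treatment saturations from $C$ clusters with outcomes in $[0,1]$. Under a balanced design their bound decays like $\exp(-C\Delta^2/K)$, where $\Delta>0$ is the smallest welfare gap. We ask how far an adaptive experiment with the same number of clusters can raise this exponent, simultaneously for all distributions with distinct welfare values. For even $K$ the answer is a factor of exactly $\{2K/(K+2)\}^2$, which is $16/9$ with four saturations and tends to four. The factor is attained by a simple design that does not know the gaps. For odd $K$ the design attains the same expression, and the best possible factor is less than 9% larger. Any gain weakens the guarantee for individual pairs of saturations, and for even $K$ we find the exact trade-off between the two exponents.

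## 1 Introduction

A saturation experiment assigns villages, schools or labour markets to different treated shares, because the effect of a programme on one person can depend on how many others receive it. The Malawi cash-transfer study of Baird, McIntosh and Özler (2011), for example, used four shares. Han, Owusu and Shin (2026), henceforth HOS, study a planner who must rank $K$ such saturations using $C$ clusters. Outcomes lie in $[0,1]$, and interference inside a cluster is unrestricted.

With $C/K$ clusters in each arm, Theorem 3.1 of HOS gives two guarantees for the empirical success (ES) ranking. A pair with welfare gap $\Delta_{kl}$ is reversed with probability at most $\exp(-C\Delta_{kl}^2/K)$. If the smallest gap $\Delta$ is positive, the ranking regret decays at least as fast as $\exp(-C\Delta^2/K)$. HOS suggest, without analysing them, designs that direct later clusters to unresolved pairs. We ask how much such designs can improve these exponents.

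Three things complicate the question. The budget is fixed, so the planner cannot extend the experiment when the evidence is weak. The gaps are unknown, so there is no natural level of evidence at which to close a comparison. And the comparisons share data, so one misleading arm can prolong several of them.

Our first result is a design with finite-sample bounds. After a balanced first wave, it repeatedly extends the comparison whose cumulative outcome difference is closest to zero. For every $K$ and every distribution with distinct welfare values, it multiplies the regret exponent of HOS by at least
$$
\gamma_K=\Bigl(\frac{2K}{K+2}\Bigr)^2,
$$
provided the first wave is not too large. The main step is a combinatorial inequality which shows that overlapping comparisons are no worse than disjoint ones.

Our main result is that nothing better is possible when $K$ is even. Suppose that a procedure multiplies the pairwise exponent by $\rho$ and the regret exponent by $\gamma$, at all distributions with distinct welfare values. For even $K$, such a procedure exists if and only if
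$$
\rho\le1,\qquad 2\gamma+(K-2)\rho\le K,\qquad \gamma\le\gamma_K. \tag{1}
$$
The pairwise exponent of HOS therefore cannot be improved at all. Their regret exponent can be improved by exactly $\gamma_K$, but only through adaptivity and only at the expense of the pairwise exponent. For odd $K$ we determine the largest $\gamma$ to within 9%. With four saturations, the result saves 44% of the clusters in the limit of small gaps and small error probability.

The closest literature studies error exponents in fixed-budget experiments. For selecting the best of three or more Gaussian arms, Imbens, Qin and Wager (2025) show that arm elimination beats the balanced design at every instance, and Li and Wan (2026) obtain a related improvement. Degenne (2023) and Goldberger (2026) show that the best instance-specific static allocation cannot in general be matched everywhere. Komiyama, Tsuchiya and Honda (2022) characterize the minimax exponent for selection as a limit of optimization problems over allocation functions. These results do not give the optimal constant for a complete ranking, and we know of no earlier statement of (1).

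Several ingredients come from elsewhere. Guarantees in terms of a minimum gap go back to Bechhofer (1954), and Paulson (1964) compares arms through cumulative paired differences. Locatelli, Gutzeit and Carpentier (2016) and Ouhamma et al. (2021) sample the least resolved arm when comparing means with a known threshold. The latter paper uses the largest value reached by the smallest index, as we do, and observes that adaptivity can beat the best static allocation. The limit $\gamma_K\to4$ is the classical advantage of Wald's (1947) sequential test. Our lower bound adapts the converse of Berlekamp (1964) for channels with feedback, in which the noise changes direction during the transmission.

The Appendix contains the proofs.

## 2 Setting

### 2.1 Saturations and welfare

We use the population model of HOS. The type of a cluster lists its size and the potential outcomes of its units, and it has distribution $P$. Saturation $\pi_k$ treats a uniformly chosen set of units that makes up the share $\pi_k$ of the cluster.

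**Assumption 2.1.** *The menu consists of $K\ge2$ distinct rational saturations. Potential outcomes lie in $[0,1]$ and are unaffected by treatment in other clusters. Cluster size times $\pi_k$ is an integer for every $k$.*

Let $\mathcal P$ be the set of such $P$. Let $Q_k$ be the distribution of a cluster's mean outcome under $\pi_k$. Welfare $U_k$ is the mean of $Q_k$. Write $\Delta_{kl}=|U_k-U_l|$, $\Delta(P)=\min_{k<l}\Delta_{kl}$ and $T=K(K-1)/2$.

Every tuple $(Q_1,\dots,Q_K)$ of distributions on $[0,1]$ arises in this model. Fix an admissible size $n$, draw $V_k\sim Q_k$, and give every unit the outcome $V_k$ whenever $n\pi_k$ units are treated. We call this a *common-outcome distribution*. Under it, a cluster in arm $k$ reveals only $V_k$ and an independent assignment vector with a known distribution. All our lower bounds use such distributions, so they apply to procedures that see the unit-level data.

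### 2.2 Adaptive experiments

**Assumption 2.2.** *At most $C$ clusters are recruited, with i.i.d. types from $P$. The arm of each cluster may depend on the data of earlier clusters and on an external randomization. Treatment inside the cluster is randomized as in Section 2.1.*

A *procedure* $\delta$ consists of such an experiment and a rule that turns its data into a ranking. It is *static* if the arms are assigned without using the data.

Let $X_{k,r}$ be the mean outcome of the $r$-th cluster in arm $k$. Each new type is independent of the past. We may therefore generate the cluster means from an array of independent variables $X_{k,r}\sim Q_k$, $r\le C$, of which the experiment reveals an initial segment in each arm (Lattimore and Szepesvári, 2020, Section 4.6).

### 2.3 The loss and two exponents

As in HOS, each misordered pair costs its welfare gap, so the regret is
$$
\mathcal R(\delta,P)=\sum_{k<l}\Delta_{kl}\,\mathbb P(\delta\text{ misorders }k,l).
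$$
Say that $\delta$ *errs* if it misorders some pair. Then
$$
\Delta(P)\,\mathbb P(\delta\text{ errs})\le\mathcal R(\delta,P)\le T\,\mathbb P(\delta\text{ errs}). \tag{2}
$$

A sequence of procedures $(\delta_C)$ *attains* $(\rho,\gamma)\in[0,\infty)^2$ if, for every $P\in\mathcal P$ with $\Delta(P)>0$ and every pair $k\ne l$,
$$
\limsup_{C\to\infty}\frac1C\log\mathbb P(\delta_C\text{ misorders }k,l)\le-\rho\,\frac{\Delta_{kl}^2}{K},
\qquad
\limsup_{C\to\infty}\frac1C\log\mathcal R(\delta_C,P)\le-\gamma\,\frac{\Delta(P)^2}{K}.
$$
In these terms, HOS show that balanced ES attains $(1,1)$. Below, $c_K$ denotes a finite constant that depends only on $K$ and may change from line to line.

## 3 An adaptive design and its finite-sample bounds

For a pair $e=\{k,l\}$ with $k<l$, define
$$
D_e(n)=\sum_{r=1}^n(X_{l,r}-X_{k,r}).
$$
The design keeps a counter $n_e$ for each pair. Its parameters are a first-wave size $m\ge1$ with $Km\le C$ and a step size $w\ge1$, both integers.

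**The procedure $\delta_{m,w}$.**

1. Assign $m$ clusters to every arm and set every $n_e=m$.
2. While at least $2w$ clusters remain in the budget, choose a pair $e$ that minimizes $|D_e(n_e)|$, breaking ties by any fixed rule. Raise $n_e$ by $w$. Recruit $w$ clusters for each arm of $e$ that has fewer than $n_e$.
3. If the final sums $D_e(n_e)$ are nonzero and their signs define a ranking, report it. Otherwise rank the arms by their first-wave averages, breaking ties by index.

A step can reuse clusters that were recruited for another pair, and then it may cost nothing. The number of clusters in arm $k$ is always $N_k=\max_{e\ni k}n_e$. The counters cannot exceed $C$, so the loop ends, and at that point $C-2w<\sum_kN_k\le C$.

**Theorem 3.1 (Reversal and error bounds).** *Suppose Assumptions 2.1 and 2.2 hold, and let*
$$
\Gamma=\min\Bigl\{\frac{C-(K-2)m}{2},\ \frac{4KC}{(K+2)^2}\Bigr\}.
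$$

*(i) For every $P\in\mathcal P$ and every pair with $\Delta_{kl}>0$,*
$$
\mathbb P(\delta_{m,w}\text{ misorders }k,l)\le\exp(-m\Delta_{kl}^2).
$$
*Consequently $\sup_{P\in\mathcal P}\mathcal R(\delta_{m,w},P)\le T(2em)^{-1/2}$.*

*(ii) For every $\Delta>0$ and every $P\in\mathcal P$ with $\Delta(P)\ge\Delta$,*
$$
\mathbb P(\delta_{m,w}\text{ errs})\le c_K(1+C\Delta^2)^{K+2}\exp\{-(\Gamma-4w)\Delta^2\}.
$$

Part (i) preserves the bounds that HOS would give for the first wave alone, even when some saturations are tied. In particular, maximum regret remains $O(C^{-1/2})$ when the first wave takes a fixed share of the budget.

Part (ii) contains the gain. The second term in $\Gamma$ equals $\gamma_KC/K$, compared with $C/K$ for balanced ES. The first term reflects that the closest pair cannot use the clusters already committed to the other arms.

The design need not proceed one cluster at a time. With $w=\lceil C/W\rceil$ it has at most $W$ waves after the first, and the guaranteed value of $\gamma$ falls by at most $4K/W$.

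## 4 Lower bounds and the attainable exponents

### 4.1 A lower bound for every adaptive procedure

The hard distributions group the saturations into $J=\lfloor K/2\rfloor$ pairs. The planner may know the welfare values and everything about the order except the direction within each pair.

**Theorem 4.1 (Lower bound).** *Suppose Assumptions 2.1 and 2.2 hold, and let $0<\Delta\le1/(4K)$. There are $2^J$ distributions $P_\omega\in\mathcal P$, each with smallest gap $\Delta$, such that for every $C$ and every procedure $\delta$,*
$$
\max_\omega\mathbb P_\omega(\delta\text{ errs})\ge
\exp\Bigl\{-\Bigl(\frac{2J}{(J+1)^2}+c_K\Delta\Bigr)C\Delta^2-c_K\bigl(1+\Delta\sqrt C\bigr)\Bigr\}.
$$

For even $K$ we have $2J/(J+1)^2=4K/(K+2)^2$, the constant of Theorem 3.1.

The proof follows a path on which the evidence changes direction. For the first share $J/(J+1)$ of the budget, every pair gives weak evidence for one order. The least sampled pair has then received at most the share $1/(J+1)$. Its evidence now starts to unwind, and the remaining budget is too small to repair the damage. For $J=2$ the constant is $4/9$, which agrees with Berlekamp's zero-rate exponent for a very noisy binary channel.

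### 4.2 The trade-off between the two exponents

**Theorem 4.2 (Attainable exponents).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) (Attainment.) For every $K$, each $(\rho,\gamma)$ that satisfies (1) is attained by $\delta_{m,1}$ with $m=\max\{1,\lfloor\rho C/K\rfloor\}$.*

*(ii) (Even menus.) If $K$ is even, no other $(\rho,\gamma)$ is attainable.*

*(iii) (Odd menus.) If $K$ is odd, every attainable $(\rho,\gamma)$ satisfies $\rho\le1$ and*
$$
\gamma\le\frac{4K(K-1)}{(K+1)^2}<1.09\,\gamma_K.
$$
*For $K\ge5$ it also satisfies $2\gamma+(K-2)\rho\le K$. For $K=3$, $\rho=1$ implies $\gamma\le1$.*

*(iv) (Static designs.) For every $K$, static procedures attain exactly $[0,1]^2$.*

The linear constraint has a simple reading. Protecting every pair requires clusters in arms that appear to be well separated, and those clusters are unavailable to the closest pair. For even $K\ge4$, the largest $\rho$ compatible with the full gain $\gamma_K$ is
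$$
\rho_K=\frac{K(K-2)}{(K+2)^2}.
$$
Since $1-\rho_K<6/K$, a planner with a long menu can obtain the full gain while spending most of the budget on a balanced first wave.

## 5 The number of clusters

Let $C^*(\varepsilon,\Delta)$ be the smallest budget with which some procedure reports the true order with probability at least $1-\varepsilon$ whenever $\Delta(P)\ge\Delta$. Applied to the $K-1$ adjacent pairs, the sample-size rule of HOS gives the sufficient budget $K\lceil\Delta^{-2}\log\{(K-1)/\varepsilon\}\rceil$. For even $K$, the next result replaces the leading coefficient $K$ by the optimal one.

**Corollary 5.1.** *Suppose Assumptions 2.1 and 2.2 hold and $K$ is even. As $\varepsilon\to0$ and $\Delta\to0$, at any relative rate,*
$$
C^*(\varepsilon,\Delta)=\{1+o(1)\}\,\frac{(K+2)^2}{4K}\,\frac{\log(1/\varepsilon)}{\Delta^2}.
$$

**Table 1: The limit of adaptive improvement**

| $K$ | Gain $\gamma_K$ | First-wave share $\rho_K$ | Optimal coefficient | Clusters saved |
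|---|---|---|---|---|
| 4 | 16/9 | 2/9 | 9/4 | 44% |
| 6 | 9/4 | 3/8 | 8/3 | 56% |
| 8 | 64/25 | 12/25 | 25/8 | 61% |
| 10 | 25/9 | 5/9 | 18/5 | 64% |

*Notes:* The coefficient multiplies $\log(1/\varepsilon)/\Delta^2$. The saving is $1-1/\gamma_K$, relative to the balanced rule and in the limit of Corollary 5.1.

These savings concern high confidence. We have not optimized the factor in front of the exponential in Theorem 3.1, and we do not claim them for experiments with a few dozen clusters. Nor do we claim to lower the worst-case regret, which is driven by gaps of order $C^{-1/2}$.

## 6 Conclusion

For bounded outcomes and a menu of even size, the three inequalities in (1) describe all the distribution-free exponents that an adaptive saturation experiment can guarantee when welfare values are distinct. One design attains the whole region, with the size of its first wave selecting the point. The exact constant for odd menus remains open, as do the best exponent with a small fixed number of waves and the case of unequal costs.

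## Appendix A: Proofs

We use two standard facts. By Hoeffding (1963), a variable $X\in[0,1]$ satisfies $\mathbb E e^{t(X-\mathbb EX)}\le e^{t^2/8}$ for all real $t$. By Ville's inequality, a nonnegative supermartingale that starts at one ever reaches $x$ with probability at most $1/x$.

Write $X_r=(X_{1,r},\dots,X_{K,r})$, $U=(U_1,\dots,U_K)$ and $\iota=(1,2,\dots,K)$. For $e=\{k,l\}$ with $k<l$, let $u_e\in\mathbb R^K$ have entry $1$ at $l$, entry $-1$ at $k$ and zeros elsewhere. We call $\langle u_e,\iota\rangle=l-k$ the length of $e$.

The first lemma controls overlapping comparisons. Many pairs can meet at one arm only if some of them are long, and long pairs have large welfare gaps.

**Lemma A.1.** *Let $d\ge2$, let $S\subseteq\{1,\dots,K\}$ have $s\le d$ elements, and let $\nu:S\to S$ have no fixed point. Put $e(k)=\{k,\nu(k)\}$ and $y=\sum_{k\in S}u_{e(k)}$. Let $f$ be any pair, and let $q\le2$ be the number of $k\in S$ with $e(k)=f$. Then both $z=y$ and $z=y+(d-q)u_f$ satisfy*
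$$
(d+2)\langle z,\iota\rangle-\tfrac12\|z\|^2\ge ds.
$$

**Proof.** Let $L=\langle y,\iota\rangle\ge s$ be the total length. For $l\in S$, count the $k<l$ with $\nu(k)=l$ and the $k>l$ with $\nu(k)=l$, and let $r_l$ be the larger count. Then $|y_l|\le1+r_l$, and $y$ vanishes outside $S$. Also $\sum_lr_l\le s$.

Distinct integers on one side of $l$ have distinct distances from $l$, so $\sum_lr_l(r_l+1)/2\le L$. Hence
$$
\|y\|^2\le\sum_{l\in S}\{1+r_l+r_l(r_l+1)\}\le2s+2L,
$$
and
$$
(d+2)L-\tfrac12\|y\|^2\ge ds+(d+1)(L-s). \tag{3}
$$
This proves the claim for $z=y$.

Now write $f=\{i,j\}$ with $i<j$, and put $b=d-q\in[0,d]$. Since $\|u_f\|^2=2$, adding $bu_f$ to $y$ changes the left side of (3) by $bH$, where
$$
H=(d+2)(j-i)-\langle y,u_f\rangle-b.
$$
Let $g$ count the $k\in S$ for which $e(k)\ne f$ and $e(k)$ has lower end $i$ or upper end $j$. Each such $k$ contributes $1$ to $\langle y,u_f\rangle$. Each $k$ with $e(k)=f$ contributes $2$, and the other contributions are nonpositive. Therefore
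$$
H\ge(d+2)(j-i-1)+2-q-g.
$$
If $j-i\ge2$, then $H\ge0$ because $q+g\le d$. If $j-i=1$, each of the $g$ pairs has length at least two, so $g\le L-s$. Then $bH\ge-d(L-s)$, which the last term of (3) absorbs. $\square$

The second lemma lets us use weights that are chosen after seeing the data.

**Lemma A.2.** *Fix $\Delta\in(0,1]$. Let $\mathcal A$ be the set of sequences $a=(a_1,\dots,a_C)$ with the following two properties. Each term equals $4\Delta z/(d+2)$ for some $d\in\{2,\dots,K\}$ and $z\in\mathbb Z^K$ with $\|z\|_\infty\le2d$. There are at most $K+2$ change indices, that is, indices $r\ge2$ with $a_r\ne a_{r-1}$. Define*
$$
Z(a)=\exp\sum_{r=1}^C\bigl\{\langle a_r,X_r-U\rangle-\tfrac18\|a_r\|^2\bigr\}.
$$
*Then $\mathbb E\max_{a\in\mathcal A}Z(a)\le c_K(1+C\Delta^2)^{K+2}$.*

**Proof.** Split $\{1,\dots,C\}$ into at most $1+C\Delta^2$ consecutive blocks of length at most $\lceil\Delta^{-2}\rceil\le2\Delta^{-2}$. Classify the sequences by their list of successive values and by the block containing each change index. The number of possible values depends only on $K$, so there are at most $c_K(1+C\Delta^2)^{K+2}$ classes. It suffices to bound the expected maximum within a class by $c_K$.

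On a block without a change index, all members of the class agree. The corresponding factor of $Z(a)$ has expectation at most one by Hoeffding's lemma.

Any other block splits into at most $K+3$ intervals on which $a$ is constant, and $\|a_r\|_\infty\le8\Delta$. Let $M_k$ be the largest absolute partial sum of $X_{k,r}-U_k$ from the start of that block. For every member of the class, the factor from the block is at most
$$
\exp\Bigl\{16(K+3)\sum_k\Delta M_k\Bigr\}.
$$
The $M_k$ are independent. Hoeffding's lemma and Ville's inequality give $\mathbb P(\Delta M_k\ge x)\le2e^{-x^2}$, so this bound has expectation at most $c_K$. There are at most $K+2$ such blocks, and different blocks are independent. $\square$

**Proof of Theorem 3.1(i).** Orient $e=\{k,l\}$ so that the increments of $D_e$ have mean $\Delta_{kl}>0$. In either case of step 3, the pair can be misordered only if $D_e(n)\le0$ for some $n\ge m$. By Hoeffding's lemma,
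$$
\exp\{-2\Delta_{kl}D_e(n)+n\Delta_{kl}^2\}
$$
is a supermartingale in $n$. On the event just described it reaches $\exp(m\Delta_{kl}^2)$, so Ville's inequality gives the first claim. The second follows from $\max_{x\ge0}xe^{-mx^2}=(2em)^{-1/2}$. $\square$

**Proof of Theorem 3.1(ii).** If step 2 is never executed, then $C-Km<2w$ and $\Gamma<m+w$. The result then follows from (i) and a union bound. Assume from now on that step 2 is executed.

The argument does not depend on how ties are broken, so we may label the arms with $U_1<\dots<U_K$. Then
$$
\langle u_e,U\rangle\ge\Delta\langle u_e,\iota\rangle\quad\text{for every pair }e. \tag{4}
$$
Fix a realization on which the procedure errs, and let $n_e$ and $N_k$ denote final values. We construct $a\in\mathcal A$ for which $Z(a)$ is large.

*Step 1: an error requires a large fall.* In each execution of step 2, record the value $|D_e|$ of the chosen pair just before its counter is raised. Let $A$ be the largest recorded value. At the moment when $A$ was recorded, every pair had $|D_e|\ge A$.

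If all final sums were positive, the procedure would report the true order. So some pair $f$ has $D_f(n_f)\le0$, and there is $p\le n_f$ with $|D_f(p)|\ge A$. If $D_f(p)\le-A$, let $I=\{1,\dots,p\}$. Otherwise $D_f(p)\ge A$, and we let $I=\{p+1,\dots,n_f\}$. In both cases $I\subseteq\{1,\dots,n_f\}$ is an interval and
$$
\sum_{r\in I}\langle u_f,X_r\rangle\le-A. \tag{5}
$$

*Step 2: charging each arm to one comparison.* Let $B=\{k:N_k>m\}$ and $d=|B|\in\{2,\dots,K\}$. For $k\in B$, choose a pair $e(k)=\{k,\nu(k)\}$ with $n_{e(k)}=N_k$, taking $e(k)=f$ whenever this is possible. Then $N_{\nu(k)}\ge N_k$, so $\nu(k)\in B$. Define
$$
t_k=\begin{cases}N_k,&e(k)=f,\\ N_k-w,&e(k)\ne f.\end{cases}
$$
If $e(k)\ne f$, then $e(k)$ was chosen when its counter equalled $t_k$. Thus
$$
D_{e(k)}(t_k)\le A\ \text{ if }e(k)\ne f,\qquad D_{e(k)}(t_k)\le0\ \text{ if }e(k)=f. \tag{6}
$$

We also have $t_{\nu(k)}\ge t_k$. If $e(k)\ne f$, this follows from $t_{\nu(k)}\ge N_{\nu(k)}-w\ge N_k-w$. If $e(k)=f$ and $N_{\nu(k)}=N_k$, then $e(\nu(k))=f$ by our choice, and the two times are equal. If $e(k)=f$ and $N_{\nu(k)}>N_k$, the difference is at least $w$, which again suffices. Hence $\nu$ maps each set $B_r=\{k\in B:t_k\ge r\}$ into itself.

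*Step 3: weights that cancel $A$.* Let $q$ be the number of $k\in B$ with $e(k)=f$, and put
$$
z_r=\sum_{k\in B_r}u_{e(k)}+(d-q)\mathbf 1\{r\in I\}\,u_f,\qquad r=1,\dots,C.
$$
By (5) and (6),
$$
\sum_r\langle z_r,X_r\rangle\le(d-q)A-(d-q)A=0. \tag{7}
$$
For $r\in I$, all $q$ arms with $e(k)=f$ belong to $B_r$, because they have $t_k=n_f\ge r$. Lemma A.1 therefore applies at every $r$ and gives
$$
(d+2)\langle z_r,\iota\rangle-\tfrac12\|z_r\|^2\ge d\,|B_r|. \tag{8}
$$

Set $a_r=-4\Delta z_r/(d+2)$. This sequence changes only after one of the $t_k$ or at an end of $I$, and $\|z_r\|_\infty\le2d$. So $a\in\mathcal A$. Each $z_r$ is a nonnegative combination of the $u_e$, and hence (4), (7) and (8) yield
$$
\log Z(a)\ge\frac{4\Delta^2}{(d+2)^2}\sum_r\Bigl\{(d+2)\langle z_r,\iota\rangle-\tfrac12\|z_r\|^2\Bigr\}
\ge\frac{4d\,\Delta^2}{(d+2)^2}\sum_{k\in B}t_k.
$$

*Step 4: the budget.* Arms outside $B$ have $m$ clusters each, and fewer than $2w$ clusters are unused. Thus
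$$
\sum_{k\in B}t_k\ge C-(K-d)m-(d+2)w.
$$
It follows that $\log Z(a)\ge\{\phi(d)-4w\}\Delta^2$, where
$$
\phi(d)=\frac{4d}{(d+2)^2}\{C-(K-d)m\}.
$$
With $x=2/(d+2)$, we have $\phi=2(1-x)\{(C-Km)x+2m(1-x)\}$. This is a product of two positive affine functions of $x\in(0,1/2]$. It is therefore log-concave, and its minimum over an interval is at an endpoint. Hence $\phi(d)\ge\min\{\phi(2),\phi(K)\}=\Gamma$.

We have shown that an error implies $\max_{a\in\mathcal A}Z(a)\ge\exp\{(\Gamma-4w)\Delta^2\}$. Markov's inequality and Lemma A.2 complete the proof. $\square$

**Proof of Theorem 4.1.**

*Step 1: the distributions.* Put $\kappa=1/2-K\Delta$ and $\beta=\Delta/(2\kappa)$. Then
$$
\Delta\le\beta\le\Delta(1+4K\Delta)\le2\Delta\le1/4. \tag{9}
$$
Let $\mu_j=1/2+2(j-1)\Delta$ for $j\le J$. For $\omega\in\{-1,1\}^J$, let $P_\omega$ be the following common-outcome distribution. A cluster in arm $2j-1$ has outcome $\mu_j+\kappa\zeta$, and a cluster in arm $2j$ has outcome $\mu_j-\kappa\zeta$. In both cases $\zeta\in\{-1,1\}$ is a fresh sign with mean $\omega_j\beta$. If $K$ is odd, arm $K$ has outcome zero.

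All outcomes lie in $[0,1]$. Pair $j$ has welfare values $\mu_j\pm\Delta/2$, ordered according to $\omega_j$, so $\Delta(P_\omega)=\Delta$.

Recruiting a cluster in pair $j$ amounts to querying $j$ and observing a sign with mean $\omega_j\beta$. Unused clusters, and clusters in arm $K$ when $K$ is odd, can be replaced by queries whose answers are ignored. We may thus assume exactly $C$ queries. The reported ranking defines an estimate $\hat\omega$, and $\delta$ errs whenever $\hat\omega\ne\omega$.

*Step 2: a likelihood bound.* Let $S_j$ be the sum of the signs obtained from pair $j$. Let $\mathbb P_0$ make all signs fair, and put $\eta=\operatorname{artanh}\beta\in[\beta,2\beta]$. Then
$$
\frac{d\mathbb P_\omega}{d\mathbb P_0}=(1-\beta^2)^{C/2}e^{\eta\langle\omega,S\rangle}.
$$
Let $n_0=\lceil C/(J+1)\rceil$. Let $j^*$ be the least queried pair among the first $C-n_0$ queries, with ties broken by index, and define
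$$
\Psi=\sum_{j\ne j^*}S_j-|S_{j^*}|.
$$
Two vectors $\omega$ have all entries outside $j^*$ equal to one. Both satisfy $\langle\omega,S\rangle\ge\Psi$, and at least one differs from $\hat\omega$. Therefore
$$
\sum_\omega\mathbb P_\omega(\hat\omega\ne\omega)\ge(1-\beta^2)^{C/2}\,\mathbb E_0e^{\eta\Psi}. \tag{10}
$$

*Step 3: evidence that changes direction.* Put $\lambda=(J-1)/(J+1)$ and $\theta=\lambda\beta$. Let $N$ and $N'$ count the queries of $j^*$ among the first $C-n_0$ and the last $n_0$ queries, respectively. Then $N\le(C-n_0)/J\le n_0$ and $N'\le n_0$.

Define a measure $\tilde{\mathbb P}$ by running the same procedure with the following conditional means for the signs:

- during the first $C-n_0$ queries, mean $\theta$;
- afterwards, mean $\theta$ for pairs other than $j^*$;
- afterwards, mean $-\theta$ for the first $N$ further queries of $j^*$, and mean zero for any later ones.

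Each mean is determined before the sign is drawn. Let $G_j$ be the sum of the conditional means over the queries of $j$. Then $G_{j^*}=\theta(N-N')_+$, and
$$
\sum_{j\ne j^*}G_j-|G_{j^*}|=\theta\{C-N-\max(N,N')\}\ge\theta(C-2n_0)\ge\theta(\lambda C-2).
$$
For each fixed $j$, $S_j-G_j$ is a sum of martingale differences. Each query adds conditional variance at most one to a single coordinate, so $\sum_j\tilde{\mathbb E}(S_j-G_j)^2\le C$. The triangle and Cauchy–Schwarz inequalities give
$$
\tilde{\mathbb E}\Psi\ge\theta(\lambda C-2)-\sqrt{JC}.
$$

*Step 4: change of measure.* A sign with mean $\pm\theta$ has Kullback–Leibler divergence
$$
\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\theta^2}2+\theta^4
$$
from a fair sign. By the chain rule and Jensen's inequality,
$$
\log\mathbb E_0e^{\eta\Psi}\ge\eta\,\tilde{\mathbb E}\Psi-C\Bigl(\frac{\theta^2}2+\theta^4\Bigr)
\ge\tfrac12C\lambda^2\beta^2-C\beta^4-2\beta\sqrt{JC}-1.
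$$
Insert this in (10) and use $\log(1-\beta^2)\ge-\beta^2-\beta^4$. We obtain
$$
\log\max_\omega\mathbb P_\omega(\delta\text{ errs})\ge-\frac{1-\lambda^2}{2}\,C\beta^2-2C\beta^4-2\beta\sqrt{JC}-1-J\log2.
$$
Since $(1-\lambda^2)/2=2J/(J+1)^2$, the theorem follows from (9). $\square$

**Proof of Theorem 4.2.**

*Step 1: attainment.* With the stated $m$, we have $Km/C\to\rho$ and
$$
K\Gamma/C\to\min\bigl\{\tfrac12\{K-(K-2)\rho\},\ \gamma_K\bigr\}.
$$
Theorem 3.1 and (2) give (i).

*Step 2: the ceiling on $\gamma$.* Let $(\delta_C)$ attain $(\rho,\gamma)$. The family in Theorem 4.1 is finite and does not depend on $C$. By (2), $\gamma/K\le2J/(J+1)^2+c_K\Delta$. Letting $\Delta\to0$ gives $\gamma\le\gamma_K$ for even $K$, and $\gamma\le4K(K-1)/(K+1)^2$ for odd $K$.

The ratio of the second bound to $\gamma_K$ is $1+(K^2-K-4)/\{K(K+1)^2\}$. For $K=3,5,7$ the fraction equals $2/48$, $16/180$ and $38/448$. For $K\ge9$ it is at most $(K-1)/(K+1)^2\le0.08$. The ratio is therefore below $1.09$.

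*Step 3: constraints on the shares.* We may assume $(\rho,\gamma)\ne(0,0)$. Then the error probability tends to zero whenever welfare values are distinct. We use common-outcome distributions with Bernoulli outcomes. For small $t>0$, let $P^0$ have
$$
U_1^0=\tfrac12,\qquad U_2^0=\tfrac12+t^3,\qquad U_k^0=\tfrac12+2kt^2\quad(k\ge3).
$$
Let $N_k$ be the number of clusters assigned to arm $k$. Pass to a subsequence along which $\mathbb E_{P^0}N_k/C\to\alpha_k$ for every $k$, so that $\sum_k\alpha_k\le1$. Let $E_C$ be the event that $\delta_C$ reports the order of $U^0$. Then $\mathbb P_{P^0}(E_C)\to1$.

Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. For any other Bernoulli instance $P$, the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1) gives
$$
\sum_k\mathbb E_{P^0}[N_k]\,\mathrm{kl}(U_k^0,U_k)\ge\mathrm{kl}\bigl(\mathbb P_{P^0}(E_C),\mathbb P_P(E_C)\bigr)
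\ge\mathbb P_{P^0}(E_C)\log\frac1{\mathbb P_P(E_C)}-\log2.
$$
Along the subsequence, therefore,
$$
\liminf\frac1C\log\mathbb P_P(E_C)\ge-\sum_k\alpha_k\,\mathrm{kl}(U_k^0,U_k). \tag{11}
$$

First fix $k<l$, and change only these two means, to $U_k=1/2+t$ and $U_l=1/2-t$. The welfare values remain distinct, and $E_C$ implies that this pair, whose gap is $2t$, is misordered. Both divergences equal $2t^2\{1+o(1)\}$ as $t\to0$. So (11) gives
$$
\alpha_k+\alpha_l\ge2\rho/K-o(1). \tag{12}
$$

Next change only the first two means, to $U_1=1/2+t^2$ and $U_2=1/2-t^2$. The smallest gap is $2t^2$, the event $E_C$ is an error, and both divergences equal $2t^4\{1+o(1)\}$. So (2) and (11) give
$$
\alpha_1+\alpha_2\ge2\gamma/K-o(1). \tag{13}
$$

Averaging (12) over all pairs and letting $t\to0$ yields $\rho\le1$. If $K\ge4$, averaging (12) over the pairs in $\{3,\dots,K\}$ yields
$$
\sum_{k\ge3}\alpha_k\ge(K-2)\rho/K-o(1),
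$$
which is also trivially true for $K=2$. Adding (13) and letting $t\to0$ gives $2\gamma+(K-2)\rho\le K$. This proves (ii), and all of (iii) except its last sentence.

*Step 4: three arms.* Let $K=3$ and $\rho=1$. Choose a sequence $t\to0$ along which the shares $\alpha$ converge, to $\bar\alpha$ say. By (12), every two entries of $\bar\alpha$ sum to at least $2/3$. All three sum to at most one, so each equals $1/3$. Then (13) gives $\gamma\le1$.

*Step 5: static procedures.* For a static procedure the expected arm counts do not depend on $P$. We may choose the subsequence first and then label the arms so that $\alpha_1+\alpha_2\le2/K$. Now (13) gives $\gamma\le1$, and we have already shown $\rho\le1$. Conversely, ES with $\lfloor C/K\rfloor$ clusters per arm attains $(1,1)$ by Hoeffding's inequality. This proves (iv). $\square$

**Proof of Corollary 5.1.** Write $x=C\Delta^2$ and $b=4K/(K+2)^2\le1/2$. With $m=w=1$ we have $\Gamma\ge bC-K$. Theorem 3.1(ii) then bounds the error probability by $c_K(1+x)^{K+2}e^{-bx}$. Hence $x=\{1+o(1)\}\log(1/\varepsilon)/b$ suffices as $\varepsilon\to0$, uniformly in $\Delta$.

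Conversely, Theorem 4.1 shows that any sufficient budget satisfies
$$
\log(1/\varepsilon)\le(b+c_K\Delta)x+c_K(1+\sqrt x).
$$
As $\varepsilon\to0$ this forces $x\to\infty$. If also $\Delta\to0$, the right side is $\{b+o(1)\}x$, which gives the matching lower bound. $\square$
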